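# A Short Proof of Ba's Characterization of Robust Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ba (2026) studies an agent who has finitely many actions and switches between two finite models with positive densities according to their Bayes factor. Her main theorem says that, for a switching threshold above one, three properties of a model are equivalent: global robustness at some prior, local robustness at some prior, and the existence of a p-absorbing self-confirming equilibrium. This paper gives a short proof of the theorem under its original assumptions. The proof tracks one number, the expected limit of the model's likelihood relative to the truth. It needs neither a law of large numbers nor a stability analysis of equilibria. Under Ba's no-trap conditions, this number equals her measure of prior tightness, and her tightness threshold for global robustness follows as well.

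## 1 Introduction

A wrong model can fit the data perfectly if it steers its user away from the actions that would expose it. Whether such a model survives comparison with a rival is a harder question, because the rival may pull ahead before behavior settles down.

Ba (2026) answers this question for an agent who leaves her model when the Bayes factor in favor of a competitor exceeds a threshold $\alpha>1$. Actions and parameters are finite in number, and all densities are positive. By Ba's Theorem 1, some prior lets a model withstand every competitor if and only if some prior lets it withstand every nearby competitor. Both hold exactly when the model has a self-confirming equilibrium that can absorb the play of an agent who never switches.

I give a short proof of this theorem with no added assumptions. Let $L_t$ be the likelihood of the first $t$ observations under the model, divided by their likelihood under the truth. This is a positive martingale, so it has a limit $L_\infty$. Define the *surviving mass* of the prior $\pi$ by

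$$M(\pi)=\mathbb E^\pi[L_\infty],$$

where the expectation is taken for an agent who never switches. The proof has three steps.

1. If $M(\pi)\ge 1/\alpha$, no competitor can force a switch with probability one. This follows from optional stopping.
2. If $M$ is positive at one prior, it is arbitrarily close to one at others. This follows from Lévy's convergence theorem.
3. A model that withstands a slight blend of itself with the truth has $L_\infty>0$ on the paths where it is retained. This follows from the inequality of arithmetic and geometric means. On those paths, limit beliefs and actions form the required equilibrium.

Table 1 compares the two proofs. The complete new proof occupies Appendices A.2 and B.1–B.4. It relies only on the two textbook martingale facts stated in Appendix A.1.

| Task | Ba (2026) | This paper |
|---|---|---|
| Find the prior | A stability lemma that controls actions and beliefs forever with probability near one (Online Appendix, Lemma 7) | Lévy's theorem applied to $L_\infty$ |
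| Avoid a switch | Ville's inequality, a union bound with the stability event, and a comparison of the model with the truth | One chain of expectations |
| Derive accuracy from local robustness | Kullback–Leibler drift and a martingale law of large numbers under a second-moment bound (Lemma 4) | A pathwise inequality and a square-root martingale, with no moment bound |
| Show that a tight prior suffices | A separate argument with a case analysis | The same chain of expectations, once $M$ is computed |

*Table 1: Ingredients of the two proofs.*

The same tools apply to Ba's results for a given prior, which assume that the model has no traps. In that case $M(\pi)$ is the prior probability of the parameters that support a p-absorbing equilibrium. This yields her Theorems 2(i) and 3 in full. Her Theorem 2(ii) says that, for $\alpha>1$, local robustness does not depend on the prior. I prove it for finite outcome spaces, and for general outcome spaces when neighborhoods are measured in total variation. A restriction is needed: with Prokhorov neighborhoods and a continuum of outcomes, the statement fails for an admissible tie-breaking rule. Theorem 1 is unaffected.

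After a review of related work, Section 2 computes $M$ in an example and Section 3 sets out the framework. Section 4 states the results, Section 5 extends them, and Section 6 concludes. Proofs are in the appendices.

**Related Literature.** The framework and the characterizations are due to Ba (2026), whose proof is the only earlier one I know. I keep several of her devices: likelihoods measured against the truth, the competitor that blends the model with the truth, and restarting the agent after her last switch. For Theorem 2, I also borrow her conditioning of the prior on consistent parameters, her change of measure, and her split of the threshold into two factors $\sqrt\alpha$. What I add is the use of $M$, the pathwise bound (3), and the counterexample.

The probabilistic tools are classical. Lemma 1 adapts the stopping argument behind the inequality of Ville (1939). Lemma 2 is a relative of the merging theorem of Blackwell and Dubins (1962). Lemma 4 is the square-root argument of Kakutani (1948), applied to adaptively chosen actions.

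Within misspecified learning, Frick, Iijima, and Ishii (2023) use powers of likelihood ratios to obtain belief convergence, and Fudenberg, Lanzani, and Strack (2021) characterize stable actions. Both study a single model. Jin (2026) examines Ba's switching rule with a continuum of parameters, a case not covered here.

## 2 Motivating Example

The following variant of Ba's Example 1 shows what $M$ measures. Each period, an agent picks a risky or a safe task to maximize her chance of success. The true success rates are $2/3$ and $3/5$, respectively. In her model, the risky rate is either $2/3$ (parameter $g$) or $1/3$ (parameter $b$), and the safe rate is $1/2$ under both. She picks the risky task whenever $g$ is at least as likely as $b$.

Let the prior odds on $g$ be $2^k$, where $k\ge0$ is an integer, and suppose she never changes models. While she picks the risky task, the base-two log odds follow a random walk that rises with probability $2/3$. If the walk hits $-1$, she picks the safe task forever. Her predictions are then permanently wrong, and $L_t\to0$.

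With probability $1-2^{-(k+1)}$, the walk never hits $-1$. Then $g$ predicts correctly in every period, $b$ is refuted, and $L_t\to\pi(g)$. Hence

$$M(\pi)=\frac{2^k}{2^k+1}\left(1-2^{-(k+1)}\right)=\frac{2^k-1/2}{2^k+1}.$$

The first factor reflects how tight the prior is, and the second reflects how stable the equilibrium is. The proof below never needs to estimate them separately. At $k=1$ we have $M=1/2$, so for $\alpha\ge2$ Lemma 1 shows that the model persists against every competitor. Moreover, $M$ tends to one along the posteriors of an agent who avoids the safe task. Lemma 2 shows that this is a general phenomenon.

## 3 Framework

### 3.1 Basic Setup

The setting is that of Ba (2026). At each date $t=0,1,\dots$, the agent takes an action $a_t$ in a finite set $\mathcal A$ and sees an outcome $y_t\in\mathcal Y$. The set $\mathcal Y$ is a Euclidean space or a compact subset of one, with counting or Lebesgue measure $\nu$. Her payoff is $u(a_t,y_t)$.

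A *data-generating process* (DGP) assigns to each action $a$ a positive, continuous $\nu$-density under which $u(a,\cdot)$ is integrable. Given the past, $y_t$ is drawn from the true DGP $q^*(\cdot|a_t)$.

A *model* $\theta$ is a finite family of distinct DGPs $q(\cdot|\cdot,\omega)$, $\omega\in\Omega$. Ba also requires each $|\ln(q^*/q)|$ to be dominated by a continuous, square-integrable function. My arguments do not use this bound. The competitors I construct inherit it, because blending $q$ with $q^*$ cannot increase $|\ln(q^*/q)|$.

Parameter $\omega$ is *correct at* $a$ if $q(\cdot|a,\omega)=q^*(\cdot|a)$. Let $A(\mu)$ be the set of actions that maximize the expected flow payoff under belief $\mu\in\Delta\Omega$. Fix a measurable policy $f$ with $f(\mu)\in A(\mu)$.

Priors have full support throughout. The posterior after $t$ observations, starting from prior $\pi$, is $\pi_t$. Since densities are positive, every posterior also has full support. A *$\theta$-modeler* plays $a_t=f(\pi_t)$ at all dates. Write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the true law of her history and the associated expectation.

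### 3.2 The Switcher's Problem

Define

$$L_t(\omega)=\prod_{s<t}\frac{q(y_s|a_s,\omega)}{q^*(y_s|a_s)},\qquad L_t=\sum_{\omega}\pi(\omega)L_t(\omega),\qquad\text{so that}\quad \pi_t(\omega)=\frac{\pi(\omega)L_t(\omega)}{L_t}.\tag{1}$$

Let $\mathcal F_t$ be generated by the first $t$ action–outcome pairs. Each factor in (1) has conditional mean one, however actions depend on the past. Thus $L_t(\omega)$ and $L_t$ are positive martingales that start at one. Denote their almost sure limits by $L_\infty(\omega)$ and $L_\infty$, and set $M(\pi)=\mathbb E^\pi[L_\infty]$.

A *competitor* is a model $\theta'$ with its own prior and optimal policy. Define $L'_t$ for it as in (1). The Bayes factor after $t$ observations is $\lambda_t=L'_t/L_t$.

A *switcher* with threshold $\alpha\ge1$ updates both models and follows the policy of her current model $m_t$. She starts with $m_0=\theta$. She sets $m_t=\theta'$ if $\lambda_t>\alpha$, sets $m_t=\theta$ if $\lambda_t<1/\alpha$, and otherwise keeps $m_{t-1}$. The true law of her history is $\mathbb P_S$.

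### 3.3 Persistence and Robustness

Let $R$ be the event that $m_t=\theta$ for all large $t$. On $R$, we have $\lambda_t\le\alpha$ for all large $t$.

The distance between two DGPs is the largest Prokhorov distance between their outcome distributions across actions. It induces a Hausdorff distance between models and a Prokhorov distance between priors, viewed as distributions over DGPs. A competitor is *$\epsilon$-close* to $(\theta,\pi)$ if both of these are below $\epsilon$. Recall that the Prokhorov distance never exceeds the total variation distance.

**Definition 1.** Model $\theta$ *persists* against a competitor at $\pi$ if $\mathbb P_S(R)>0$. It is *globally robust* at $\pi$ if it persists against all competitors. It is *locally robust* at $\pi$ if, for some $\epsilon>0$, it persists against all $\epsilon$-close competitors.

**Definition 2.** A belief $\mu$ *supports* $\sigma\in\Delta\mathcal A$ as a *self-confirming equilibrium* (SCE) if $\operatorname{supp}\sigma\subseteq A(\mu)$ and every $\omega\in\operatorname{supp}\mu$ is correct at every $a\in\operatorname{supp}\sigma$.

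**Definition 3.** A set $B\subseteq\mathcal A$ is *p-absorbing* if $\mathbb P^\pi(a_t\in B\text{ for all large }t)>0$ for some prior $\pi$. An SCE is p-absorbing if its support is.

## 4 Main Results

### 4.1 Which Models Are Robust at Some Prior?

Three lemmas connect the limit $L_\infty$ to robustness and to equilibrium. The first gives a sufficient condition for global robustness that does not mention the competitor.

**Lemma 1.** *Let $\alpha\ge1$ and $M(\pi)\ge1/\alpha$. Against any competitor, the event that $\lambda_t\le\alpha$ for all $t$ has positive probability under $\mathbb P^\pi$ and under $\mathbb P_S$. In particular, $\theta$ is globally robust at $\pi$.*

Think of $L_t$ and $L'_t$ as the fortunes of two gamblers in a fair game, each starting with one unit. If the first retains an expected $1/\alpha$ even in the limit, the second cannot be sure of ever becoming more than $\alpha$ times as rich.

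The second lemma finds priors that meet this condition among the agent's own posteriors.

**Lemma 2.** *For any prior $\pi$, $M(\pi_t)\to1$ holds $\mathbb P^\pi$-almost surely on $\{L_\infty>0\}$.*

The third describes a switcher who keeps her model while its relative likelihood stays positive.

**Lemma 3.** *Let $\alpha\ge1$, and fix any prior and competitor. Then $\mathbb P_S$-almost surely on $R\cap\{L_\infty>0\}$, the posterior $\pi_t$ converges to a belief that supports a p-absorbing SCE.*

The main theorem follows. Statements (i)–(iii) are those of Ba's Theorem 1, and (iv) is the link used to prove their equivalence.

**Theorem 1.** *For every $\alpha>1$ and every model $\theta$, these four statements are equivalent:*

*(i) there is a prior at which $\theta$ is globally robust;*

*(ii) there is a prior at which $\theta$ is locally robust;*

*(iii) $\theta$ has a p-absorbing SCE;*

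*(iv) there is a prior $\pi$ with $M(\pi)>0$.*

The proof runs (i)⇒(ii)⇒(iii)⇒(iv)⇒(i). Its one further ingredient concerns the competitor that moves each DGP a fraction $\eta$ of the way to the truth. Against this competitor, on every history,

$$\lambda_t\ge\Big(\max_\omega L_t(\omega)\Big)^{-\eta}.$$

The model can therefore be retained only if $L_\infty>0$, and Lemma 3 applies. Ba's proof of (ii)⇒(iii) starts from a parameter whose posterior weight stays away from zero. This inequality shows that such a parameter exists, and it gives convergence of beliefs at the same time.

### 4.2 Which Priors Make a Model Robust?

The results of this subsection are not needed for Theorem 1. They use Ba's no-trap conditions.

**Definition 4.** Model $\theta$ has *no traps* if (a) distinct parameters predict distinct distributions at every action, and (b) $\operatorname{supp}\sigma=A(\mu)$ whenever $\mu$ supports a p-absorbing SCE $\sigma$.

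By (a), an SCE has exactly one supporting belief, and it is a point mass. Let $C$ be the set of *consistent* parameters, meaning those $\omega$ for which $\delta_\omega$ supports a p-absorbing SCE.

Define *TV-local robustness* as in Definition 1, but with outcome distributions compared in total variation. When $\mathcal Y$ is finite, it is the same as local robustness, because the two distances agree whenever either is smaller than the least gap between outcomes.

**Theorem 2.** *Let $\theta$ have no traps, and let $\pi$ be any prior. Then $M(\pi)=\pi(C)$. Moreover:*

*(i) for $\alpha\ge1$, global robustness at $\pi$ is equivalent to $\pi(C)\ge1/\alpha$;*

*(ii) for $\alpha>1$, TV-local robustness at $\pi$ is equivalent to $C\ne\emptyset$;*

*(iii) for $\alpha=1$, local robustness at $\pi$ is equivalent to $C=\Omega$.*

Parts (i) and (iii) contain Ba's Theorems 2(i) and 3. Their sufficiency halves are Lemma 1, and the boundary case $\pi(C)=1/\alpha$ needs no separate treatment.

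Part (ii) is her Theorem 2(ii) when $\mathcal Y$ is finite. For general $\mathcal Y$, it is the total variation version mentioned in her Appendix A.2. The Prokhorov version does not hold in general.

**Proposition 1.** *Let $\mathcal Y=[0,1]$ and $\alpha=1.1$. There are a decision problem, a no-trap model with $C\neq\emptyset$, and a way of breaking ties among optimal actions such that the model fails to be locally robust at some prior.*

A Prokhorov-close competitor can have rapidly oscillating densities, which let it place a large bet on the fine digits of a single observation.

## 5 Extensions

**Forward-Looking Agent.** Ba also allows the agent to maximize discounted payoffs within her current model, with a discount factor $\beta<1$. Theorems 1 and 2 hold in this case, with p-absorbingness defined by the forward-looking policy. Their proofs use optimality only through the following property, which is immediate for a myopic agent.

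> (P) If $\mu_n\to\mu$, $f(\mu_n)=a$ for all $n$, and all parameters in $\operatorname{supp}\mu$ make the same prediction at $a$, then $a\in A(\mu)$.

To verify (P), let $U(a,\mu)$ be the expected flow payoff. Let $V_a(\mu)$ be the best discounted payoff from plans that begin with $a$, and let $V=\max_aV_a$. Each $V_a$ is a supremum of linear functions with uniformly bounded coefficients, so it is continuous. Hence $V_a(\mu)=V(\mu)$.

Playing $a$ leaves $\mu$ unchanged, so $V(\mu)=U(a,\mu)+\beta V(\mu)$. Repeating any action $a'$ forever is feasible. Therefore $U(a',\mu)\le(1-\beta)V(\mu)=U(a,\mu)$.

**Multiple Competing Models.** Suppose there are $K$ competitors, and the agent first switches when any of their Bayes factors exceeds $\alpha$. In the chain (2) below, let $\tau$ be that date and replace $L'$ by the sum of their relative likelihoods, which starts at $K$. Then $M(\pi)\ge K/\alpha$ suffices for persistence. By Theorem 1 and Lemma 2, a model with a p-absorbing SCE has such a prior whenever $K<\alpha$. This is the condition Ba reports for her Theorem 6.

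## 6 Concluding Remarks

With sticky switching, a model can be robust exactly when its surviving mass is positive at some prior. Without traps, it is globally robust at a given prior exactly when that mass is at least $1/\alpha$. Asymptotic accuracy and prior tightness are thus two conditions on the same function. With traps, Lemma 1 still identifies priors at which the model is globally robust, as in Section 2. I have not characterized all such priors.

## A Auxiliary Results

### A.1 Martingale Facts

Both facts can be found in Neveu (1975, Chapter II).

**Convergence and optional stopping.** A nonnegative martingale $X_t$ converges almost surely to an integrable limit $X_\infty$. For every almost surely finite stopping time $\tau$, $\mathbb E[X_\infty]\le\mathbb E[X_\tau]\le\mathbb E[X_0]$.

**Lévy's theorem.** If $Z$ is integrable and measurable with respect to $\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb E[Z|\mathcal F_t]\to Z$ almost surely.

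### A.2 A Useful Lemma

**Lemma 4.** *Let actions depend on the past in any way. Almost surely, if $L_\infty(\omega)>0$, then $\omega$ is correct at every action played infinitely often.*

*Proof.* Let $\rho(a)=\int\sqrt{q(y|a,\omega)\,q^*(y|a)}\,\nu(dy)$. By the Cauchy–Schwarz inequality, $0<\rho(a)\le1$, and $\rho(a)=1$ only if $\omega$ is correct at $a$. The process $\sqrt{L_t(\omega)}\big/\prod_{s<t}\rho(a_s)$ is a nonnegative martingale, so it has a finite limit. If an action with $\rho(a)<1$ is played infinitely often, the denominator tends to zero, and so must the numerator. ∎

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Let $\tau=\inf\{t:L'_t>\alpha L_t\}$. Before $\tau$ the switcher acts as a $\theta$-modeler, so $\mathbb P_S(\tau=\infty)=\mathbb P^\pi(\tau=\infty)$. If this probability were zero, optional stopping would give

$$1\le\alpha\,\mathbb E^\pi[L_\infty]\le\alpha\,\mathbb E^\pi[L_\tau]<\mathbb E^\pi[L'_\tau]\le1,\tag{2}$$

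a contradiction. ∎

### B.2 Proof of Lemma 2

Given $\mathcal F_t$, the future of a $\theta$-modeler is that of a new $\theta$-modeler with prior $\pi_t$. By (1), the new relative likelihood is $(L_{t+s}/L_t)_{s\ge0}$. Hence $\mathbb E^\pi[L_\infty|\mathcal F_t]=L_t\,M(\pi_t)$. The left side tends to $L_\infty$ by Lévy's theorem, and $L_t$ has the same limit. Thus $M(\pi_t)\to1$ wherever $L_\infty>0$. ∎

### B.3 Proof of Lemma 3

Let $B_\infty$ be the random, nonempty set of actions played infinitely often.

*Self-confirmation.* On $R\cap\{L_\infty>0\}$, equation (1) gives

$$\pi_t(\omega)\to\pi_\infty(\omega)=\pi(\omega)L_\infty(\omega)/L_\infty.$$

By Lemma 4, each $\omega\in\operatorname{supp}\pi_\infty$ is correct at each $a\in B_\infty$. Each $a\in B_\infty$ equals $f(\pi_t)$ for infinitely many $t$, so $a\in A(\pi_\infty)$ by continuity of expected payoffs, or by (P) for a forward-looking agent. Thus $\pi_\infty$ supports the uniform distribution on $B_\infty$ as an SCE.

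*Absorption.* Fix a date $T$ and a set $B$ that is not p-absorbing. As long as the switcher uses $\theta$ from date $T$ on, she acts as a $\theta$-modeler with the full-support prior $\pi_T$. Therefore

$$\mathbb P_S(m_t=\theta\text{ and }a_t\in B\text{ for all }t\ge T\mid\mathcal F_T)\le\mathbb P^{\pi_T}(a_t\in B\text{ for all }t)=0.$$

There are countably many pairs $(T,B)$, so $B_\infty$ is p-absorbing almost surely on $R$. ∎

### B.4 Proof of Theorem 1

**(i)⇒(ii).** This holds by definition.

**(ii)⇒(iii).** Let $\theta$ be locally robust at $\pi$. For $\eta\in(0,1)$, let $\theta_\eta$ have the DGPs $(1-\eta)q(\cdot|\cdot,\omega)+\eta q^*$, $\omega\in\Omega$, and the prior $\pi$. Each DGP moves by at most $\eta$ in total variation and keeps its weight. So $\theta$ persists against $\theta_\eta$ when $\eta$ is small.

Apply the inequality $(1-\eta)x+\eta\ge x^{1-\eta}$ to each factor in (1). This gives

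$$L'_t\ge\sum_\omega\pi(\omega)L_t(\omega)^{1-\eta}\ge L_t\,\Big(\max_\omega L_t(\omega)\Big)^{-\eta}.\tag{3}$$

On $R$ we eventually have $L'_t\le\alpha L_t$, so $\max_\omega L_\infty(\omega)\ge\alpha^{-1/\eta}$ and hence $L_\infty>0$. Since $\mathbb P_S(R)>0$, Lemma 3 yields a p-absorbing SCE. This step is also valid for $\alpha=1$.

**(iii)⇒(iv).** Let $\sigma$ be a p-absorbing SCE, and take $\omega$ in the support of a supporting belief. For some prior $\pi$, play eventually stays in $\operatorname{supp}\sigma$ with positive $\mathbb P^\pi$-probability. On that event $L_t(\omega)$ is eventually a positive constant, so $L_\infty>0$. Hence $M(\pi)>0$.

**(iv)⇒(i).** We have $\mathbb P^\pi(L_\infty>0)>0$ and $1/\alpha<1$. By Lemma 2, some realized posterior $\mu$ satisfies $M(\mu)\ge1/\alpha$. It has full support, and by Lemma 1 the model is globally robust at $\mu$. ∎

### B.5 Proof of Theorem 2

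Without traps, Lemma 3 says that

$$\pi_t(C)\to1\quad\text{almost surely on }R\cap\{L_\infty>0\}.\tag{4}$$

**Step 1: $M(\pi)=\pi(C)$.** Take the competitor to be $(\theta,\pi)$ itself, so that the agent never switches. Then (4) shows that $L_\infty(\omega)=0$ $\mathbb P^\pi$-almost surely for each $\omega\notin C$.

Now let $\omega\in C$, and let $\mathbb Q$ be the law of the $\theta$-modeler's history when outcomes follow $\omega$. Apply Lemma 4 with $\omega$ in the role of the truth. By Definition 4(a), $\pi_t\to\delta_\omega$ $\mathbb Q$-almost surely. By (P), play eventually stays in $A(\delta_\omega)$, where $\omega$ is correct by Definition 4(b). Hence $\sup_sL_s(\omega)<\infty$ $\mathbb Q$-almost surely.

On $\mathcal F_t$, the density of $\mathbb Q$ with respect to $\mathbb P^\pi$ is $L_t(\omega)$. So

$$\mathbb E^\pi\big[L_t(\omega)\mathbf 1\{L_t(\omega)>x\}\big]=\mathbb Q\big(L_t(\omega)>x\big)\le\mathbb Q\big(\sup_sL_s(\omega)>x\big),$$

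and the right side tends to zero as $x\to\infty$. Thus $L_t(\omega)$ is uniformly integrable and $\mathbb E^\pi[L_\infty(\omega)]=1$. Summing with weights $\pi(\omega)$ proves the claim. By Lemma 1, the conditions in (i) and (iii) are sufficient.

**Step 2: Necessity.** If $C=\emptyset$, the proof of (ii)⇒(iii) in B.4 shows that $\theta$ persists against no $\theta_\eta$. This rules out global, local, and TV-local robustness. So assume $C\neq\emptyset$.

Fix $s\in(0,1]$ and $\gamma,\eta\in(0,1)$. Form a competitor that puts weight $1-\gamma$ on $\theta$ with prior $(1-s)\pi+s\,\pi(\cdot|C)$, and weight $\gamma$ on $\theta_\eta$ with prior $\pi$. Merge any duplicate DGPs and delete those with zero weight. By (1) and (3),

$$\lambda_t\ge(1-\gamma)\Big(1-s+s\,\frac{\pi_t(C)}{\pi(C)}\Big)+\gamma\Big(\max_\omega L_t(\omega)\Big)^{-\eta}.$$

On $R$, the last term forces $L_\infty>0$, so (4) applies. Persistence therefore requires

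$$(1-\gamma)\Big(1-s+\frac{s}{\pi(C)}\Big)\le\alpha.$$

For (i), set $s=1$ and let $\gamma\to0$.

For (iii), note that when $s<1$ the competing model is within $\eta$ of $\theta$ and its prior is within $s+\gamma$ of $\pi$. Fix small $s$ and $\eta$, and let $\gamma\to0$. With $\alpha=1$ we obtain $\pi(C)=1$, that is, $C=\Omega$.

**Step 3: Sufficiency in (ii).** Suppose $C\ne\emptyset$ and $\alpha>1$. By Step 1 and Lemma 2, there is a date $T$ at which the event $G=\{M(\pi_T)\ge1/\sqrt\alpha\}$ has positive $\mathbb P^\pi$-probability.

Consider a competitor with prior $\pi'$ that is $\epsilon$-close in the total variation sense. For small $\epsilon$, each of its parameters $\omega'$ lies within $\epsilon$ of a unique $\kappa(\omega')\in\Omega$. Closeness of the priors gives $\pi(\omega)\le\pi'(\kappa^{-1}(\omega))+\epsilon$ for each $\omega$, and hence

$$\sum_\omega\big|\pi'(\kappa^{-1}(\omega))-\pi(\omega)\big|\le2|\Omega|\epsilon.$$

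Replacing the factors in (1) one at a time gives $\mathbb E^\pi|L'_t(\omega')-L_t(\kappa(\omega'))|\le2t\epsilon$. Together, these bounds yield

$$\mathbb E^\pi|L'_t-L_t|\le2(t+|\Omega|)\epsilon.$$

The variable $L_t$ is positive, and its law under $\mathbb P^\pi$ does not depend on the competitor. So for each $t\le T$, $\lambda_t\to1$ in probability as $\epsilon\to0$, uniformly over $\epsilon$-close competitors. For small enough $\epsilon$, there is thus positive probability that $G$ occurs and $\lambda_t\le\sqrt\alpha$ for all $t\le T$.

After any such history, $(\lambda_{T+t}/\lambda_T)_{t\ge0}$ is the Bayes factor started from the two date-$T$ posteriors. By Lemma 1 with threshold $\sqrt\alpha$, it has positive probability of never exceeding $\sqrt\alpha$. Hence, with positive probability, $\lambda_t\le\alpha$ for all $t$ and the agent never switches. ∎

### B.6 Proof of Proposition 1

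**The model.** Let $\mathcal A=\{-1,0,1\}$, $q^*\equiv1$, and $u(a,y)=a(y-17/30)$. Let $\Omega=\{g,b\}$, with $q(y|a,g)=1$ and $q(y|a,b)=\frac12+y$ for every $a$. Set $\pi(b)=4/5$.

The predicted mean outcome under belief $\mu$ is $\frac12+\mu(b)/12$. All actions therefore tie at $\pi$, and action $0$ is optimal at no other belief. Let $f(\pi)=0$. Since action $0$ is never uniquely optimal in any model, let competitors' policies never select it.

By Lemma 4, $\pi_t(g)\to1$ almost surely under any rule for choosing actions. The only SCE is action $-1$, which is strict and p-absorbing. So the model has no traps and $C=\{g\}$. The posterior odds on $b$ are $4\prod_{s<t}(\frac12+y_s)$, which has an atomless law for $t\ge1$. Almost surely, then, action $0$ is played at date $0$ only.

**The competitors.** Choose positive, continuous functions $\varphi$ and $\psi$, each with period one and mean one, such that

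$$\varphi\ge0.92\text{ everywhere},\qquad\varphi\ge1.15\text{ on }[0,\tfrac13],\qquad\psi\ge1.4\text{ on }[\tfrac13,1].$$

They exist because $\frac13(1.15)+\frac23(0.92)<1$ and $\frac23(1.4)<1$. Let the $n$th competitor have prior $\pi$ and agree with $\theta$ except at action $0$, where

$$q'(y|0,g)=\varphi(ny),\qquad q'(y|0,b)=(\tfrac12+y)\,\psi(ny)/c_n.$$

Here $c_n$ is the normalizing constant. For continuous $h$, both $\int_0^1h(y)\varphi(ny)\,dy$ and $\int_0^1h(y)\psi(ny)\,dy$ tend to $\int_0^1h$. So $c_n\to1$, and the new distributions converge weakly to the old ones. Given $\epsilon>0$, take $n$ so large that the competitor is $\epsilon$-close and $1.4/c_n\ge1.3$.

**The switch.** For all $t\ge1$,

$$\lambda_t=\pi_t(g)\,\varphi(ny_0)+\pi_t(b)\,\psi(ny_0)/c_n.$$

If the fractional part of $ny_0$ lies in $[0,\frac13]$, then $\lambda_t\to\varphi(ny_0)\ge1.15>\alpha$. The agent eventually leaves $\theta$ for good.

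Otherwise, $\lambda_t\ge0.92+0.38\,\pi_t(b)$. Since $\pi_1(b)\ge2/3$, we have $\lambda_1>1.17>\alpha$, and the agent switches at once. She never returns, because $\lambda_t\ge0.92>1/\alpha$ at all later dates.

Hence $\mathbb P_S(R)=0$. Since $\epsilon$ was arbitrary, $\theta$ is not locally robust at $\pi$. ∎
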